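# Why do causally contractible experiments have independent responses?

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Decisions and probability models
3. Representing repeatable experiments
4. Scope and earlier work

## 1 Introduction

There are two natural ways to say that an experiment can be repeated. One is a symmetry, *causal contractibility*: what we expect from a subsequence of trials depends only on the decisions made in those trials. The other is a representation: given an unobserved *hypothesis*, every trial responds to its own decision, independently of the other trials and according to the same Markov kernel. The main theorem of Johnston (2021, Theorem 4.6) says that the two are equivalent.

The difficulty is to produce the hypothesis. Johnston arranges outcomes in a table with one row per decision, shows that its columns form a contractible sequence, and recovers the model by looking up entries. He then applies de Finetti's theorem, in the stronger form due to Ryll-Nardzewski (1957), and carries the resulting independences back from the table to the trials. Much of the work lies in the cited theorem. Its three standard proofs use the mean ergodic theorem, convergence of empirical averages, and reverse martingale convergence respectively (Kallenberg, 2005, Theorem 1.1).

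We give a direct proof that uses no table, no form of de Finetti's theorem and none of these convergence results. Fix a reference experiment in which each decision is made infinitely often. If we add some trials to it, the enlarged sequence of decisions is still a subsequence of the original one. The added trials therefore cannot improve a forecast of one more trial. By the chain rule, the outcome of the reference experiment can then serve as the hypothesis.

The comparison of forecasts adapts a least squares argument of Aldous (1985). Section 4.2 explains what is borrowed and what is saved.

## 2 Decisions and probability models

### 2.1 Section outline

This section lists the probability theory we need and gives the definitions in the theorem, which follow Johnston (2021).

### 2.2 Standard probability theory

Variables take values in nonempty standard measurable spaces, and $\mathbb N=\{0,1,\dots\}$. We write $\mathbb P^{\mathsf X}$ for the distribution of $\mathsf X$ and $\mathbb P^{\mathsf Y|\mathsf X}$ for a conditional distribution. For a sequence $x$ and indices $S=(s_0,s_1,\dots)$, we write $x_S=(x_{s_0},x_{s_1},\dots)$ and $x_{\ge n}=(x_n,x_{n+1},\dots)$.

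We use product measures, and the fact that distributions of sequences are determined by their values on cylinders. Beyond these we need two facts.

- **Disintegration.** For variables with values in standard measurable spaces, $\mathbb P^{\mathsf Y|\mathsf X}$ exists as a Markov kernel.
- **Least squares.** Let $A$ be an event and $p(\mathsf X)=\mathbb P(A\mid\mathsf X)$. For any measurable $g$ with values in $[0,1]$, expanding the square gives
$$\mathbb E[(1_A-g(\mathsf X))^2]=\mathbb E[(1_A-p(\mathsf X))^2]+\mathbb E[(p(\mathsf X)-g(\mathsf X))^2].$$
So $g$ minimises the left side if and only if $g(\mathsf X)=p(\mathsf X)$ almost surely.

### 2.3 Models of decisions and consequences

Each trial has a decision in $D$ and an outcome in $Y$. Johnston's proof takes $D$ to be finite. We allow any countable $D$ and any standard measurable $Y$.

**Definition 2.1 (Do model).** A *do model* consists of variables $\mathsf D=(\mathsf D_i)_{i\in\mathbb N}$ and $\mathsf Y=(\mathsf Y_i)_{i\in\mathbb N}$ on a sample space $\Omega$, and probability measures $(\mathbb P_\alpha)_{\alpha\in R}$ on $\Omega$ that share a conditional distribution $\mathbb P^{\mathsf Y|\mathsf D}$. The decision functions $\alpha\in R$ may be randomised. For each $d\in D^{\mathbb N}$ they include one, also written $d$, under which $\mathsf D=d$ almost surely.

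If a decision function is associated with a set of measures, all with the same distribution of $(\mathsf D,\mathsf Y)$, everything below applies to each member of the set.

**Definition 2.2 (Causal contractibility).** A do model is *causally contractible* if, for all $\alpha,\beta\in R$ and all strictly increasing index sequences $S,T$ of the same finite or infinite length,
$$\mathbb P_\alpha^{\mathsf D_S}=\mathbb P_\beta^{\mathsf D_T}\implies\mathbb P_\alpha^{\mathsf D_S\mathsf Y_S}=\mathbb P_\beta^{\mathsf D_T\mathsf Y_T}.$$

In particular, ignoring some trials is the same as never running them. For infinite increasing $S$,
$$\mathbb P_d^{\mathsf Y_S}=\mathbb P_{d_S}^{\mathsf Y}.\tag{1}$$

**Definition 2.3 (Hypothesis).** A *hypothesis* is a variable $\mathsf H$ that has the same distribution under every $\mathbb P_\alpha$ and is independent of $\mathsf D$ under each. It may be defined on an extension $\Omega\times H$ of the sample space, with measures whose marginals on $\Omega$ are the original $\mathbb P_\alpha$.

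These conventions are implicit in Johnston's proof (see his Equations 109, 113 and 115). Section 4.1 shows that the theorem needs them.

**Definition 2.4 (Independent and identical responses).** A do model has *independent and identical responses given $\mathsf H$* if there is one Markov kernel $\mathbb K$ from $H\times D$ to $Y$ such that, for all $\alpha$ and $i$,
$$\mathsf Y_i\perp\!\!\!\perp_{\mathbb P_\alpha}(\mathsf Y_{\mathbb N\setminus i},\mathsf D_{\mathbb N\setminus i})\mid(\mathsf H,\mathsf D_i)\qquad\text{and}\qquad\mathbb P_\alpha^{\mathsf Y_i|\mathsf H\mathsf D_i}=\mathbb K.\tag{2}$$
Equivalently, for all $\alpha$,
$$\mathbb P_\alpha^{\mathsf Y|\mathsf H\mathsf D}(\cdot\mid h,d)=\bigotimes_{i\in\mathbb N}\mathbb K(\cdot\mid h,d_i).\tag{3}$$

To see the equivalence, note that (2) says that $\mathsf Y_i$ has distribution $\mathbb K(\cdot\mid\mathsf H,\mathsf D_i)$ given $(\mathsf H,\mathsf D,\mathsf Y_{\mathbb N\setminus i})$. This holds under the product (3). Conversely, by the tower property, (2) gives $\mathsf Y_i$ the same distribution given $(\mathsf H,\mathsf D,\mathsf Y_0,\dots,\mathsf Y_{i-1})$, and the chain rule yields (3) on cylinders.

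## 3 Representing repeatable experiments

### 3.1 A reference experiment

Suppose the model is causally contractible. Fix $e\in D^{\mathbb N}$ in which each decision occurs infinitely often. Every sequence of decisions is a subsequence of $e$, because we can match its entries one after another.

We write concatenation by juxtaposition. Thus, for $a\in D$ and $w\in D^n$, the sequence $awe$ consists of $a$, then $w$, then $e$. Define
$$H:=Y^{\mathbb N},\qquad\mu:=\mathbb P_e^{\mathsf Y},\qquad\mathbb K(\cdot\mid h,a):=\mathbb P_{ae}^{\mathsf Y_0|\mathsf Y_{\ge1}}(\cdot\mid h).\tag{4}$$
So $\mathbb K$ forecasts the result of decision $a$ from the outcome $h$ of the reference experiment. It is measurable in $(h,a)$ because $D$ is countable. The following lemma says that seeing further trials does not change this forecast.

**Lemma 3.1 (Further trials are uninformative).** *For all $a\in D$, $n\ge0$, $w\in D^n$ and measurable $B\subset Y$,*
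$$\mathbb P_{awe}(\mathsf Y_0\in B\mid\mathsf Y_{\ge1})=\mathbb K(B\mid\mathsf Y_{\ge n+1},a)\qquad\mathbb P_{awe}\text{-almost surely}.$$

*Proof.* For $d\in D^{\mathbb N}$, let
$$r(d):=\min_g\ \mathbb E_{ad}\big[(1_B(\mathsf Y_0)-g(\mathsf Y_{\ge1}))^2\big]$$
be the least error of a measurable forecast $g:Y^{\mathbb N}\to[0,1]$ based on the trials $d$. If $c$ is a subsequence of $d$, any forecast based on $c$ can be used with $d$ by ignoring the other trials. By (1), its error is unchanged.

Since $we$ is a subsequence of $e$, this gives $r(e)\le r(we)$.

Now take the optimal forecast based on $e$, and use it with $we$ by ignoring the trials $w$. The resulting forecast is $\mathbb K(B\mid\mathsf Y_{\ge n+1},a)$, and its error is $r(e)\le r(we)$. It is therefore optimal for $we$, so by least squares it equals the conditional probability. $\square$

### 3.2 The representation theorem

**Theorem 3.2 (Johnston, 2021, Theorem 4.6).** *A do model is causally contractible if and only if it has independent and identical responses given some hypothesis $\mathsf H$.*

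*Proof.* Only if: Take $H,\mu,\mathbb K$ from (4). We claim that, for every $w\in D^n$ and every measurable rectangle $F=B_0\times\dots\times B_{n-1}\times C$ in $Y^n\times H=Y^{\mathbb N}$,
$$\mathbb P_{we}^{\mathsf Y}(F)=\int_C\prod_{i<n}\mathbb K(B_i\mid h,w_i)\,\mu(\mathrm dh).\tag{5}$$
For $n=0$ this is the definition of $\mu$. If it holds for $w$, then it holds for $aw$, because
$$\begin{aligned}
\mathbb P_{awe}^{\mathsf Y}(B\times F)&=\mathbb E_{awe}\big[\mathbb K(B\mid\mathsf Y_{\ge n+1},a)\,1_F(\mathsf Y_{\ge1})\big]&&\text{by Lemma 3.1}\\
&=\mathbb E_{we}\big[\mathbb K(B\mid\mathsf Y_{\ge n},a)\,1_F(\mathsf Y)\big]&&\text{by (1)}\\
&=\int_C\mathbb K(B\mid h,a)\prod_{i<n}\mathbb K(B_i\mid h,w_i)\,\mu(\mathrm dh)&&\text{by (5) for }w.
\end{aligned}$$

Given $d\in D^{\mathbb N}$, take $w=(d_0,\dots,d_{n-1})$ and $C=H$ in (5). By causal contractibility, the first $n$ outcomes have the same distribution under $d$ as under $we$. Since $n$ is arbitrary,
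$$\mathbb P_d^{\mathsf Y}=\int_H\bigotimes_{i\in\mathbb N}\mathbb K(\cdot\mid h,d_i)\,\mu(\mathrm dh).\tag{6}$$

It remains to attach $h$ to the sample space. Let $\mathbb Q_\alpha$ be the distribution of $(d,h,y)$ obtained by drawing $d\sim\mathbb P_\alpha^{\mathsf D}$ and $h\sim\mu$ independently, and then $y\sim\bigotimes_i\mathbb K(\cdot\mid h,d_i)$. By (6), its $(d,y)$ marginal is $\mathbb P_\alpha^{\mathsf{DY}}$. Extend $\mathbb P_\alpha$ to $\Omega\times H$ by drawing $\mathsf H$ from the $\mathbb Q_\alpha$-conditional distribution of $h$ given $(d,y)=(\mathsf D(\omega),\mathsf Y(\omega))$. Then $(\mathsf D,\mathsf H,\mathsf Y)$ has distribution $\mathbb Q_\alpha$, so $\mathsf H$ is a hypothesis satisfying (3).

If: Let $\mu$ be the distribution of $\mathsf H$, and let $S$ be any sequence of distinct indices. By (3) and the independence of $\mathsf H$ and $\mathsf D$,
$$\mathbb P_\alpha^{\mathsf Y_S|\mathsf D_S}(\cdot\mid c)=\int_H\bigotimes_j\mathbb K(\cdot\mid h,c_j)\,\mu(\mathrm dh).\tag{7}$$
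This kernel does not depend on $\alpha$, and depends on $S$ only through its length. Equal distributions of $\mathsf D_S$ and $\mathsf D_T$ therefore give equal distributions of $(\mathsf D_S,\mathsf Y_S)$ and $(\mathsf D_T,\mathsf Y_T)$. $\square$

This completes the proof of the main theorem. When $D$ has one element, (6) is the theorem of de Finetti and Ryll-Nardzewski, so that result has been proved along the way.

### 3.3 Tables and exchange

Johnston's other two theorems about causal contractibility now follow quickly.

**Corollary 3.3 (Table representation; Johnston's Theorem 4.4).** *A do model is causally contractible if and only if there is a random table $(\mathsf Z_{a,i})_{a\in D,\,i\in\mathbb N}$ such that*

1. *any two subsequences of its columns of equal length have the same distribution, and*
2. *$(\mathsf Z_{d_i,i})_{i\in\mathbb N}$ has distribution $\mathbb P_d^{\mathsf Y}$ for every $d$.*

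*Proof.* Only if: Draw $h\sim\mu$, then draw the entries $\mathsf Z_{a,i}\sim\mathbb K(\cdot\mid h,a)$ independently. The columns are independent and identically distributed given $h$, which gives the first property. The second is (6).

If: Take the table independent of $\mathsf D$. Then $(\mathsf D_S,\mathsf Y_S)$ is distributed as a fixed function of $\mathsf D_S$ and the columns indexed by $S$. The distribution of those columns depends only on the length of $S$. $\square$

**Corollary 3.4 (Commutativity of exchange; Johnston's Theorem 4.5).** *In a causally contractible do model, for any permutation $\rho$ of $\mathbb N$, $\mathbb P_\alpha^{\mathsf D_\rho}=\mathbb P_\beta^{\mathsf D}$ implies $\mathbb P_\alpha^{\mathsf D_\rho\mathsf Y_\rho}=\mathbb P_\beta^{\mathsf{DY}}$.*

*Proof.* Equation (7) does not require $S$ to be increasing. $\square$

## 4 Scope and earlier work

### 4.1 Why the conventions are needed

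The following examples play no part in the proof. They show that the conventions made explicit in Section 2.3 cannot be dropped.

**The hypothesis must not respond to decisions.** Let $D=Y=\{0,1\}$ and $\mathsf Y_i=\mathsf D_0$ for all $i$. Then (2) holds with $\mathsf H=\mathsf D_0$. However, the distribution of $\mathsf Y_1$ depends on $d_0$, so the model is not causally contractible.

**The sample space may need extending.** Let $D=Y=\{0,1\}$ and $\Omega=D^{\mathbb N}\times Y^{\mathbb N}$. Decision $0$ always yields $0$. Decision $1$ tosses a coin whose bias is drawn once, uniformly from $\{1/3,2/3\}$. This model is causally contractible.

Under $d=(1,1,0,0,\dots)$, four points of $\Omega$ carry all the probability. Suppose a variable $\mathsf H$ on $\Omega$ satisfied (2), and consider its level set containing the point with $(\mathsf Y_0,\mathsf Y_1)=(0,1)$. On this set $\mathsf Y_0$ and $\mathsf Y_1$ are independent and identically distributed, so the set contains all four points. They are then unconditionally independent, contradicting $\mathbb P_d(\mathsf Y_0=\mathsf Y_1=1)=5/18\ne1/4$.

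**The equivalence fails for uncountable $D$.** Let $D=[0,1]$, let $\epsilon_0,\epsilon_1,\dots$ be independent fair signs, and under $d$ put $\mathsf Y_i=\epsilon_{\min\{j:\,d_j=d_i\}}$. This defines a Markov kernel. It is causally contractible because the distribution of $\mathsf Y_S$ depends only on which entries of $d_S$ are equal.

A hypothesis satisfying (3) would give (6). Writing $m_a(h)$ for the mean of $\mathbb K(\cdot\mid h,a)$, we would have
$$\int m_{d_0}m_{d_1}\,\mathrm d\mu=\mathbb E_d[\mathsf Y_0\mathsf Y_1]=1_{\{d_0=d_1\}}.$$
Then $(m_a)_{a\in[0,1]}$ would be an uncountable orthonormal family in the separable space $L^2(\mu)$, which is impossible.

If one asks only for (2), and allows $\mathsf H$ to depend on $\mathsf D$, our "only if" argument does extend to every standard measurable $D$. Replace $e$ by $e(d)=(d_0,\ d_0,d_1,\ d_0,d_1,d_2,\dots)$. For any word $w$ in the entries of $d$, the sequence $we(d)$ is a subsequence of $e(d)$, which is all that Lemma 3.1 needs. Disintegrations of a Markov kernel between standard spaces can be chosen jointly measurable in its input and the conditioning variable (see Fritz et al., 2021, Section 3.1). So (4) defines a kernel $\mathbb K(\cdot\mid(d,h),a)$, and the same construction gives (2) with $\mathsf H=(\mathsf D,h)$, where $h\sim\mathbb P^{\mathsf Y}_{e(\mathsf D)}$.

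### 4.2 Arguments similar to this one

Theorem 3.2 is due to Johnston (2021), and Johnston et al. (2025) study its conclusion under the name *conditionally independent and identical responses*. It is closely related to de Finetti's partial exchangeability, which Dawid (2020, Section 6.1) discusses in a causal setting.

Barrett and Leifer (2009) prove the analogue of (6) for symmetric non-signalling processes with finitely many inputs and outputs, by reduction to the classical de Finetti theorem. Christandl and Toner (2009) prove an approximate version for finitely many trials. Both papers assume permutation symmetry, which here is a conclusion. Like Johnston, Christandl and Toner cycle through the decisions to fill a table. The idea of a sequence that repeats every decision comes from these table constructions.

Two further ideas come from the case without decisions.

- **Least squares.** Aldous (1985) proves de Finetti's theorem by comparing conditional expectations that have equal second moments. In the form given by Kallenberg (2005, Lemma 1.3), if $(\xi,\eta)$ and $(\xi,\zeta)$ have the same distribution and $\sigma(\eta)\subset\sigma(\zeta)$, then $\xi$ is independent of $\zeta$ given $\eta$. Lemma 3.1 adapts this argument.
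- **Conditioning on outcomes.** Using an infinite part of the process as the latent variable appears in Austin (2008) and in Fritz et al. (2021).

When $D$ has one element, our proof is a short arrangement of these known ideas. The principle that a sub-experiment cannot give a better forecast is also familiar, from the comparison of experiments (Blackwell, 1953).

What we add is a way to make the least squares comparison directly in the causal model. The outcomes of $e$ and $we$ generally have different distributions, so the lemma just quoted does not apply to them. But each of these decision sequences is a subsequence of the other, and that is enough to force equal forecasting errors.

The shortest earlier route we know to Theorem 3.2 combines Johnston's reduction with Aldous's proof. It builds the table, verifies its symmetry and the lookup formula, makes the least squares comparison, passes to the tail $\sigma$-algebra by reverse martingale convergence, applies the chain rule, and returns from the table to the trials. Of these steps, the proof in Section 3 keeps only the comparison and the chain rule.
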